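# On Standardization and LASSO Selection among Many Independent Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neither the plain nor the standardized LASSO is in general selection consistent with unit root predictors. This paper asks which of the two comes closer. We consider $p\to\infty$ independent Gaussian random walks, a fixed number $s$ of which are active. The errors are independent of the predictors and the sample size is $n\ge(\log p)^4$. Under the most favorable coefficients, the plain LASSO path contains the true model with probability $p^{-s+o(1)}$, within a power of $\log p$ of a blind guess. Standardization raises this probability to $p^{-\alpha_s+o(1)}$, where $\alpha_s=\sqrt{1+(s-1)^2}-1$. The ranking is reversed if one only requires a model that includes the active predictors. Suppose that $s\ge2$, the errors are iid Gaussian, and the nonzero coefficients are of larger order than $(\log p)^2/n$. Then the smallest such model on the path has size of order $\log p$ without standardization and $(\log p)^2$ with it, each up to a factor $\log\log p$.

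Key words: irrepresentable condition, LASSO, standardization, sure screening, unit root

JEL code: C22, C52, C55

## 1 Introduction

Before running the LASSO (Tibshirani, 1996), a researcher must decide whether to divide each predictor by its sample standard deviation. For stationary predictors with a common variance, the decision matters little in large samples. For random walks it does matter, because their sample standard deviations remain random in the limit.

Lee and Shi (2018) derive the limit distributions of the plain and the standardized LASSO with unit root predictors. They conclude that both fail, in general, to select consistently. They also observe that standardization brings an additional random vector into the limit. Their analysis leaves open whether this randomness helps or hurts, and how large the failure is.

We answer both questions in the design of their first simulation, independent Gaussian random walks with exogenous errors. We keep the number $s$ of active predictors fixed and let the number $p$ of candidates grow, subject to $n\ge(\log p)^4$. Some of the success probabilities are very small:

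| | Plain LASSO | Standardized LASSO |
|---|---|---|
| Best probability that the path contains the true model | $p^{-s+o(1)}$ | $p^{-(\sqrt{1+(s-1)^2}-1)+o(1)}$ |
| Size of the smallest model on the path that includes the true one | $(\log p)^{1+o_p(1)}$ | $(\log p)^{2+o_p(1)}$ |

The second row assumes $s\ge2$. Its upper bounds also require iid Gaussian errors and nonzero coefficients of larger order than $(\log p)^2/n$.

With two active predictors, standardization improves the chance of exact selection from about $p^{-2}$ to about $p^{-(\sqrt2-1)}$. At the same time it roughly squares the number of false positives needed to retain both. The negative results hold along the whole path and for all coefficient values. They are therefore not removed by a stronger signal, a longer sample, or any rule for choosing the tuning parameter.

**Literature Review** The closest work is Lee and Shi (2018) and its published version, Lee, Shi and Gao (2022), where $p$ is fixed. Wijler (2022) and Mei and Shi (2024) prove estimation error bounds with $p>n$ unit root predictors. The latter paper treats both estimators, with larger logarithmic factors in its upper bounds for the standardized one. Huang, Ing and Tsay (2025, Example 2.2) bound the limiting selection probability by $1/2$ in an example containing two lags of one random walk. Chen, Liao, Mei and Shi (2026) study the failure of LASSO under cointegration. In these last two papers the predictors share a trend, whereas ours are independent. To our knowledge, neither the order of the selection probability nor that of the necessary model size has been determined for unit root predictors.

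The irrepresentable condition is due to Meinshausen and Bühlmann (2006), Zhao and Yu (2006) and Zou (2006). For iid Gaussian designs it holds with high probability once $n$ exceeds a constant multiple of $s\log p$ (Wainwright, 2009). False variables enter early in such designs when $s$ is large (Su, Bogdan and Candès, 2017; Su, 2018). Kelner, Koehler, Meka and Rohatgi (2024) show that unit variance can be the wrong scaling in latent factor designs.

Several of our tools are borrowed. Conditioning on the active predictors follows Wainwright (2009). Exponential tilting is standard for Gaussian small ball probabilities (Li and Shao, 2001). The proof of Theorem 3.2 restricts the walks to their leading frequencies, as in Mei and Shi (2024). It also splits off a low-dimensional part of the noise, as in Dalalyan, Hebiri and Lederer (2017).

Section 2 studies exact selection and Section 3 studies model size. All proofs are in the Appendix.

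**Notation** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The matrix $X_T$ collects the columns of $X$ indexed by $T$. The positive constants $c$ and $C$ may change from line to line. We write $a\ll b$ if $a/b\to0$.

## 2 Exact Selection with Unit Roots

Consider the model

$$y_i=\mu^*+\sum_{j=1}^p x_{ij}\beta_j^*+u_i,\qquad x_{ij}=\sum_{k=1}^i e_{kj},\qquad i=1,\dots,n,\tag{1}$$

with active set $A^*=\{j:\beta_j^*\ne0\}$ of size $s$.

**Assumption 2.1** *The $e_{ij}$ are iid $N(0,1)$. The error vector $u$ is independent of them and otherwise arbitrary.*

**Assumption 2.2** *The number $s\ge1$ is fixed, $p\to\infty$, and $n\ge(\log p)^4$.*

Assumption 2.2 allows both $p\gg n$ and $n\gg p$. The two estimators minimize

$$\|y-\mu\mathbf 1-X\beta\|^2+\lambda\sum_{j=1}^p\hat w_j|\beta_j|\tag{2}$$

over $(\mu,\beta)$. The plain LASSO takes $\hat w_j=1$. The standardized LASSO takes $\hat w_j=\hat\sigma_j$, where $\hat\sigma_j^2=n^{-1}\sum_i(x_{ij}-\bar x_j)^2$. We distinguish them by the superscripts *lasso* and *slasso*.

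Let $\hat A(\lambda)$ be the selected set, and define

$$\Pi=\sup_{\beta^*}P\big(\hat A(\lambda)=A^*\text{ for some }\lambda>0\big),$$

where the supremum runs over all vectors with support $A^*$. This quantity bounds the success probability of every tuning rule, including one that knows $A^*$.

### 2.1 Plain LASSO

**Theorem 2.1** *Under Assumptions 2.1 and 2.2, there is an absolute constant $C$ such that, for all large $p$,*

$$2^{1-s}\binom ps^{-1}\le\Pi^{lasso}\le(\log p)^{Cs}\,p^{-s}.$$

**Remark 2.2** *A set of $s$ predictors drawn at random equals $A^*$ with probability $\binom ps^{-1}$. The entire plain LASSO path improves on this by at most a power of $\log p$, even when $u=0$. The cause is spurious regression (Phillips, 1986). Inactive walks remain correlated with the active ones at every sample size, and those with large excursions offer a cheaper fit in the $\ell_1$ norm.*

### 2.2 Standardized LASSO

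**Theorem 2.3** *Under Assumptions 2.1 and 2.2,*

$$\Pi^{slasso}=p^{-\alpha_s+o(1)},\qquad \alpha_s=\sqrt{1+(s-1)^2}-1 .$$

The first values are $\alpha_1=0$, $\alpha_2=\sqrt2-1$ and $\alpha_3=\sqrt5-1$. The gain $s-\alpha_s$ from standardization increases from $1$ toward $2$ as $s$ grows.

**Remark 2.4** *The exponent arises in the proof as*

$$\alpha_s=\max_{0\le\tau<1}f_s(\tau),\qquad f_s(\tau)=\sqrt{1-\tau}+(s-1)\sqrt\tau-1.\tag{3}$$

*The lower bound comes from samples in which the active walks, taken with their signs, stay unusually close together while their average is unusually rough. The parameter $\tau$ balances the costs of these two deviations.*

### 2.3 Fixed number of predictors

The same rates appear when $n\to\infty$ first. This is the framework of Corollaries 2.3(c) and 2.5(b) of Lee and Shi (2018), here with an intercept. Gaussianity and exogeneity can then be dropped.

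**Corollary 2.5** *Fix $p>s\ge1$. Let $(e_{i1},\dots,e_{ip},u_i)$ be iid with mean zero and finite variance. Assume that the $e$-block has identity covariance; its correlation with $u_i$ is unrestricted. Let $\beta_j^*=\beta^*_{0j}/n^{\delta_j}$ with $0\le\delta_j\le\bar\delta<1$. Take $n\ll\lambda_n\ll n^{2-\bar\delta}$ for the plain LASSO and $n^{1/2}\ll\lambda_n\ll n^{3/2-\bar\delta}$ for the standardized LASSO.*

*Then, for each estimator, $P(\hat A(\lambda_n)=A^*)$ converges as $n\to\infty$ to a limit that depends only on $(p,s)$. As $p\to\infty$ with $s$ fixed, these limits are $p^{-s+o(1)}$ and $p^{-\alpha_s+o(1)}$, respectively.*

## 3 Sure Screening with Unit Roots

Since exact selection is so unlikely, one may settle for a small model that includes $A^*$. This is sure screening in the sense of Fan and Lv (2008). Define

$$M=\min\{|\hat A(\lambda)|:\lambda>0,\ \hat A(\lambda)\supseteq A^*\},$$

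with $M=\infty$ if no such $\lambda$ exists.

### 3.1 The size of the smallest covering model

**Theorem 3.1** *Suppose that Assumptions 2.1 and 2.2 hold, and let $\beta^*$ be any sequence of vectors with $s$ nonzero entries.*

*(a) There is $c>0$ such that $P\big(M^{lasso}\ge c\log p/\log\log p\big)\to1$.*

*(b) If $s\ge2$, then for every $\varepsilon>0$ there is $c>0$ such that*

$$\liminf P\big(M^{slasso}\ge c(\log p)^2/\log\log p\big)\ge1-\varepsilon .$$

Up to the iterated logarithm, both bounds are attained. The tuning rates that attain them are those at which Lee and Shi (2018) find that the penalty first enters the limit distribution.

**Theorem 3.2** *Suppose that Assumptions 2.1 and 2.2 hold and $u\sim N(0,\sigma^2I_n)$. Fix $\sigma>0$ and $c_\lambda>0$.*

*(a) Let $\lambda_n=c_\lambda n$ and $\min_{j\in A^*}|\beta_j^*|\gg(\log p)/n$. Then $P(\hat A^{lasso}(\lambda_n)\supseteq A^*)\to1$ and $|\hat A^{lasso}(\lambda_n)|=O_p(\log p)$.*

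*(b) Let $\lambda_n=c_\lambda\sqrt n$ and $\min_{j\in A^*}|\beta_j^*|\gg(\log p)^2/n$. Then $P(\hat A^{slasso}(\lambda_n)\supseteq A^*)\to1$ and $|\hat A^{slasso}(\lambda_n)|=O_p((\log p)^2)$.*

**Remark 3.3** *The extra logarithm has a simple informal explanation. A typical walk has sample variance of order $n$, but the quietest of $p$ walks has sample variance of order $n/\log p$. Standardization penalizes such walks lightly, although they are no more likely to be active.*

### 3.2 Mixed roots

The negative results survive the addition of a fixed number of other predictors. These may be stationary, integrated, or cointegrated among themselves.

**Corollary 3.4** *Under Assumptions 2.1 and 2.2, add to (1) and (2) a fixed number $q$ of predictors $Z$ with arbitrary coefficients. Assume that $(Z,u)$ is independent of the random walks. Let $A^*$, $s$ and $\hat A(\lambda)$ refer to the random walks only. Then the upper bounds in Theorems 2.1 and 2.3, and both parts of Theorem 3.1, continue to hold with constants depending on $q$.*

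In summary, standardization makes exact selection polynomially more likely, and for $s\ge2$ it makes sure screening more expensive. Our results have three limitations. A factor $\log\log p$ separates Theorems 3.1 and 3.2. Cross-correlated walks are not covered, and endogenous errors are covered only in Corollary 2.5. Finally, the exponents are asymptotic and should not be read as numerical approximations for a dozen predictors.

## A Technical Appendix

Throughout, $L=\log p$ and $p$ is large.

### A.1 Proofs in Section 2

**Coordinates.** Profiling out the intercept demeans the data. A demeaned Gaussian random walk has density proportional to $\exp(-\frac12\sum_{i\ge2}(x_i-x_{i-1})^2)$ on $\mathbf 1^\perp$. The cosine basis diagonalizes this quadratic form, with eigenvalues

$$\ell_i=2-2\cos(\pi i/n)\in[4i^2/n^2,\ \pi^2i^2/n^2],\qquad i=1,\dots,n-1 .$$

We work in this basis. The columns $x_j\in\mathbb R^{n-1}$ are then iid $N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(1/\ell_i)$, and $\hat\sigma_j=\|x_j\|/\sqrt n$.

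Neither $x_j$ nor $x_j/\|x_j\|$ falls in a given proper affine subspace with positive probability. Both designs are therefore almost surely in general position. Hence the solution is unique and the selected columns are linearly independent (Tibshirani, 2013).

Multiplying all predictors by a common constant only reparametrizes $\beta^*$ and $\lambda$. Given $\kappa\in[L/2,2L]$, we multiply them by $\sqrt\theta$, where $\theta=4\sinh^2(\kappa/n)$. Then $x_j\sim N(0,\Gamma)$, where

$$\Gamma=\operatorname{diag}(\gamma_i),\qquad \gamma_i=\theta/\ell_i,\qquad cL^2/i^2\le\gamma_i\le CL^2/i^2 .$$

We use this scale except in the proofs of Corollary 2.5 and Theorem 3.2.

Let $b=0$ denote the plain LASSO, with $w_j=1$. Let $b=1$ denote the standardized LASSO, with $w_j=\|x_j\|$. Put

$$B_b=\Gamma(I+b\Gamma)^{-1},\qquad D(z)=\prod_{i=1}^{n-1}(1+z\gamma_i).$$

**Optimality conditions.** Let $\mathcal E_b(T)$ be the event that some $v\in\operatorname{span}(X_T,u)$ satisfies

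$$|x_j'v|=w_j\quad(j\in T),\qquad |x_j'v|\le w_j\quad(j\notin T).\tag{4}$$

If $\hat A(\lambda)=T\supseteq A^*$, the residual lies in $\operatorname{span}(X_T,u)$. By the KKT conditions, a multiple of it satisfies (4), so $\mathcal E_b(T)$ occurs.

Define the probability of strict irrepresentability,

$$\iota_b=P\big(|x_j'v^*|<w_j\text{ for all }j\notin A^*\big),\qquad v^*=X_{A^*}(X_{A^*}'X_{A^*})^{-1}w_{A^*}.$$

Then

$$\iota_b\le\Pi\le P(\mathcal E_b(A^*)).\tag{5}$$

To see the first inequality, consider the candidate solution supported on $A^*$ with entries $\beta^*_{A^*}+(X_{A^*}'X_{A^*})^{-1}(X_{A^*}'u-\lambda' w_{A^*})$. Its residual is $u^\perp+\lambda'v^*$, where $u^\perp$ is the part of $u$ orthogonal to $X_{A^*}$. On the event defining $\iota_b$, the KKT inequalities hold for some large $\lambda'$ depending only on $(X,u)$. If $\beta^*_{A^*}=t\mathbf 1$, the candidate has positive entries for all large $t$ and so is the solution. Fatou's lemma, as $t\to\infty$, gives the claim.

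**Lemma A.1** *(a) We have $D(1)\le e^{2\kappa}/(4\kappa)$. For fixed $z>0$,*

$$\log D(z)=2\kappa\sqrt z+o(\kappa),\qquad \sum_i\frac{\gamma_i}{1+z\gamma_i}=\frac\kappa{\sqrt z}+o(\kappa).$$

*(b) If $0\le\tau<1$ and $z\in\mathbb C$ satisfies $\operatorname{Re}z\ge-\sqrt\tau|z|$, then*

$$|D(z)|\ge\frac{c\sqrt{1-\tau}}{\kappa(1+|z|)}\,e^{2\kappa\rho},\qquad\rho=\min(\operatorname{Re}\sqrt z,1).$$

**Proof.** The product formula for Chebyshev polynomials of the second kind gives

$$D(z)=\frac{\sinh(n\xi)}{n\sinh\xi},\qquad\text{where }4\sinh^2(\xi/2)=z\theta,\quad\operatorname{Re}\xi\ge0 .$$

For $z=1$ we have $n\xi=2\kappa$. For fixed $z>0$ we have $n\xi=2\kappa\sqrt z(1+o(1))$. This proves the first two claims. The third follows because pointwise convergence of the concave functions $\kappa^{-1}\log D$ to a differentiable limit implies convergence of their derivatives.

For (b), assume $z\ne0$. We have

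$$\sinh(\operatorname{Re}\xi/2)\ge|\operatorname{Re}\sinh(\xi/2)|\ge\rho\sinh(\kappa/n)\ge\sinh(\rho\kappa/n).$$

Thus $|\sinh n\xi|\ge\sinh(2\rho\kappa)\ge2\rho\kappa e^{2\rho\kappa}/(1+4\kappa)$. Also,

$$n|\sinh\xi|=n\sqrt{|z|\theta}\,|1+z\theta/4|^{1/2}\le C\kappa\sqrt{|z|(1+|z|)}.$$

Finally, $(\operatorname{Re}\sqrt z)^2=(|z|+\operatorname{Re}z)/2\ge(1-\tau)|z|/4$, so $\rho/\sqrt{|z|}\ge\frac12\sqrt{(1-\tau)/(1+|z|)}$. Combining the three bounds proves (b). ■

The next lemma describes when an inactive standardized predictor violates (4).

**Lemma A.2** *Let $x\sim N(0,\Gamma)$ and let $v$ be fixed.*

*(a) If $v'B_1v<1$, then $P(|x'v|\ge\|x\|)\le\big[D(1)(1-v'B_1v)\big]^{-1/2}$.*

*(b) If $v'B_1v\ge1$, then $P(|x'v|>\|x\|)\ge ce^{-\kappa}$.*

**Proof.** The bound in (a) equals $E\exp\{((x'v)^2-\|x\|^2)/2\}$, so Markov's inequality proves (a).

For (b), the density of $N(0,\Gamma)$ with respect to $N(0,B_1)$ is $D(1)^{-1/2}e^{\|x\|^2/2}$. Let $\nu$ be the unit vector along $B_1^{1/2}v$. Under $N(0,B_1)$ write $x=B_1^{1/2}(\zeta\nu+\eta)$, where $\zeta\sim N(0,1)$ and $\eta$ is an independent standard Gaussian vector in $\nu^\perp$. Since $|x'v|\ge|\zeta|$, the event in (b) contains $\{\varphi(\zeta)>0\}$, where

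$$\varphi(\zeta)=\zeta^2-\|x\|^2=(1-\nu'B_1\nu)\zeta^2-2\zeta\,\nu'B_1\eta-R^2,\qquad R=(\eta'B_1\eta)^{1/2}.$$

The leading coefficient lies in $(0,1]$. At the larger root $\zeta_+$, Cauchy–Schwarz gives

$$\varphi'(\zeta_+)=2\sqrt{(\nu'B_1\eta)^2+(1-\nu'B_1\nu)R^2}\le2R .$$

Hence $0<\varphi\le2$ on $(\zeta_+,\zeta_++1/(1+R))$. The probability in (b) is therefore at least

$$D(1)^{-1/2}\,E\int_{\varphi>0}\frac{e^{-\varphi(\zeta)/2}}{\sqrt{2\pi}}\,d\zeta\ \ge\ cD(1)^{-1/2}E\frac1{1+R}\ \ge\ \frac{cD(1)^{-1/2}}{1+\sqrt{\operatorname{tr}B_1}} .$$

By Lemma A.1(a), $\operatorname{tr}B_1\le\log D(1)\le2\kappa$ and $D(1)^{-1/2}\ge2\sqrt\kappa\,e^{-\kappa}$. ■

**Lemma A.3** *Let $x\sim N(0,\Gamma)$, and let $V$ be a fixed subspace of dimension at most $r$, where $r\ge1$. Define*

$$F(v)=2x'v-v'B_bv-b\|x\|^2,\qquad Q_\delta=\sup_{m\in V}F\big((b+\delta)x+m\big).$$

*If $|\delta|\le L^{11}$ and $0\le\tau\le1-1/L$, then*

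$$Ee^{\tau Q_\delta/2}\le L^{Cr}\exp\{b\kappa(1-\sqrt{1-\tau})\}.$$

**Proof.** Write $x=\Gamma^{1/2}g$ and $J=(I+b\Gamma)^{-1/2}(I-\delta\Gamma)$. Completing the square in each coordinate gives

$$F\big((b+\delta)x+m\big)=\|g\|^2-\|Jg-B_b^{1/2}m\|^2 .$$

Let $P_V$ be the orthogonal projection on $B_b^{1/2}V$. Then $Q_\delta=\|g\|^2-\|(I-P_V)Jg\|^2$, and

$$Ee^{\tau Q_\delta/2}=\det(S-\tau JP_VJ)^{-1/2},\qquad S=(1-\tau)I+\tau J^2 .$$

The matrix $S-\tau JP_VJ$ is at least $(1-\tau)I$ and differs from $S$ by rank at most $r$. Moreover $\|S\|\le L^C$. Eigenvalue interlacing yields

$$\det(S-\tau JP_VJ)\ge\big((1-\tau)/\|S\|\big)^r\det S\ge L^{-Cr}\det S .$$

Factor

$$(1-\tau)(1+b\gamma)+\tau(1-\delta\gamma)^2=(1+z_1\gamma)(1+z_2\gamma),$$

so that $\det S=D(z_1)D(z_2)/D(b)$. Here $z_1+z_2=b(1-\tau)-2\tau\delta$ and $z_1z_2=\tau\delta^2$.

The polynomial is positive for $\gamma>0$. So the $z_i$ are either both nonnegative, or complex conjugates with $\operatorname{Re}z_i\ge-\tau|\delta|=-\sqrt\tau|z_i|$. In both cases $|z_i|\le1+2|\delta|$, and $\sqrt{z_1}+\sqrt{z_2}$ is a nonnegative real number with

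$$(\sqrt{z_1}+\sqrt{z_2})^2=b(1-\tau)-2\tau\delta+2\sqrt\tau|\delta|\ge b(1-\tau).$$

Lemma A.1 now gives $\det S\ge L^{-C}\exp\{2b\kappa(\sqrt{1-\tau}-1)\}$. ■

All of our negative results follow from the next proposition.

**Proposition A.4** *Take $\kappa=L-5\log L$, and let $|T|=r$ with $1\le r\le L^2$.*

*(a) $P(\mathcal E_0(T))\le L^{Cr}p^{-r}+e^{-cL^4}$.*

*(b) For $0\le\tau\le1-1/L$, we have $P(\mathcal E_1(T))\le L^{Cr}p^{-f_r(\tau)}+e^{-cL^4}$, with $f_r$ as in (3).*

*(c) If $T\supseteq A^*$, $s\ge2$ and $t\ge0$, then*

$$P\big(\mathcal E_1(T),\ \lambda_{\min}(X_{A^*}'X_{A^*})\ge t\big)\le L^{Cr}p^{3-r}e^{-t/4}+e^{-cL^4}.$$

**Proof.** We condition on $u$ throughout.

*Step 1: the inequalities in (4) confine $v$ to an ellipsoid.* We claim that, outside an event of probability $e^{-cL^4}$, every $v\in\operatorname{span}(X_T,u)$ satisfying (4) obeys

$$v'B_0v<1/(2\kappa)\quad\text{if }b=0,\qquad v'B_1v<1\quad\text{if }b=1.\tag{6}$$

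Condition on $X_T$ and fix the signs $\varsigma_j$ of $x_j'v$ for $j\in T$. The equalities in (4) restrict $v$ to a family $v_a=v_0+au^\perp$, $a\in\mathbb R$, where $u^\perp$ is the part of $u$ orthogonal to $X_T$. Each $j\notin T$ permits a closed interval of values of $a$. Its endpoints $(a_j^-,a_j^+)$ are iid over $j$, with $(+\infty,-\infty)$ representing the empty interval.

Suppose that $v_a$ fails (6). Then each $j\notin T$ excludes $a$ with probability at least $\epsilon=cL^4/p$. This follows from the Gaussian tail bound when $b=0$ and from Lemma A.2(b) when $b=1$. So either $P(a_j^->a)\ge\epsilon/2$ or $P(a_j^+<a)\ge\epsilon/2$.

The events $\{\max_ja_j^-\le a\}$ increase in $a$. Their union over all $a$ of the first kind therefore has probability at most $(1-\epsilon/2)^{p-r}$. The second kind is symmetric. Summing over the $2^r$ sign patterns proves the claim.

*Step 2: rotations.* Let $\mathcal K$ be an $L^{-4}$-net of the unit sphere of $\mathbb R^r$ that contains every $\varsigma/\sqrt r$ and has at most $L^{Cr}$ points. Complete each $k\in\mathcal K$ to an orthogonal matrix $(k,O_k)$. In part (c), choose the first column of $O_k$ to be supported on $A^*$, which is possible because $s\ge2$. Put

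$$x=X_Tk,\qquad Y=X_TO_k,\qquad V=\operatorname{span}(Y,u).$$

For each $k$, the columns of $(x,Y)$ are iid $N(0,\Gamma)$. Outside an event of probability $e^{-cL^4}$,

$$\|X_T\|_F^2\le L^8,\qquad\min_{m\in V}\|B_b^{1/2}(x-m)\|\ge cL^{-6}\quad\text{for all }k\in\mathcal K.\tag{7}$$

The first bound follows from $E\exp\{\|X_T\|_F^2/(4\gamma_1)\}\le e^{Cr}$. For the second, keep the first $N=\lfloor L^4/2\rfloor$ coordinates, on which $\gamma_i^2/(1+\gamma_i)\ge cL^{-12}$. Given $Y$, the squared minimum is at least $cL^{-12}$ times a chi-squared variable with at least $N-r$ degrees of freedom. That variable is below one with probability at most $e^{-cL^4}$, which absorbs the union over $\mathcal K$.

*Step 3: $F$ is large somewhere.* Suppose that (4), (6) and (7) hold.

If $b=0$, take $k=\varsigma/\sqrt r$ and $\tilde v=2\kappa\sqrt r\,v$. Then $x'\tilde v=2\kappa r$ and $\tilde v'B_0\tilde v\le2\kappa r$. Hence $F(\tilde v)\ge2\kappa r$.

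If $b=1$, put $d=X_T'v$, so that $\|d\|^2=\|X_T\|_F^2$. Take $k\in\mathcal K$ nearest to $d/\|d\|$, and set $\tilde v=\|d\|v$. Since $\|x\|^2+\|Y\|_F^2=\|d\|^2$ and $\tilde v'B_1\tilde v\le\|d\|^2$,

$$F(\tilde v)-\|Y\|_F^2\ge2\|d\|\,k'd-2\|d\|^2=-\|d\|^2\,\big\|k-d/\|d\|\big\|^2\ge-1 .$$

In both cases $\tilde v=(b+\delta)x+m$ for some $\delta\in\mathbb R$ and $m\in V$, and $\tilde v'B_b\tilde v\le L^8$. By (7), $|\delta|\le CL^{10}$.

Round $\delta$ to the nearest multiple of $L^{-10}$. A change of size $\eta$ alters $F$ by $2\eta(\|x\|^2-x'B_b\tilde v)-\eta^2x'B_bx$. Since $x'B_bx\le\gamma_1\|x\|^2\le CL^{10}$, this is $O(1/L)$. Thus, for one of at most $L^{Cr}$ deterministic pairs $(k,\delta)$ with $|\delta|\le L^{11}$,

$$Q_\delta\ge2\kappa r-1\quad\text{if }b=0,\qquad Q_\delta\ge\|Y\|_F^2-2\quad\text{if }b=1 .$$

*Step 4: exponential moments.* For each pair, apply Markov's inequality and Lemma A.3 conditionally on $Y$. Recall that $e^{-\kappa}=L^5/p$.

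For $b=0$ the total probability is at most $L^{Cr}e^{-\tau\kappa r}$. Taking $\tau=1-1/L$ gives (a).

For $b=1$ it is at most $L^{Cr}e^{\kappa(1-\sqrt{1-\tau})}Ee^{-\tau\|Y\|_F^2/2}$. By Lemma A.1(b),

$$Ee^{-\tau\|Y\|_F^2/2}=D(\tau)^{-(r-1)/2}\le L^{Cr}e^{-\kappa(r-1)\sqrt\tau},$$

which gives (b).

On the event in (c), the first column of $Y$ has squared norm at least $t$. The last expectation may then be replaced by $e^{-\tau t/2}D(\tau)^{-(r-2)/2}$. Taking $\tau=1-1/L$ gives (c). ■

**Proof of Theorem 2.1.** The upper bound follows from (5) and Proposition A.4(a).

For the lower bound, complete $\mathbf 1/\sqrt s$ to an orthogonal matrix $(\mathbf 1/\sqrt s,O)$, and put

$$x=X_{A^*}\mathbf 1/\sqrt s,\qquad Y=X_{A^*}O.\tag{8}$$

Let $P_\perp$ be the orthogonal projection on the complement of the columns of $Y$, and let $z=P_\perp x$. Since $x'v^*=\sqrt s$ and $Y'v^*=0$, we have $v^*=\sqrt s\,z/\|z\|^2$.

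Given $Y$, the vector $z$ is $N(0,P_\perp\Gamma P_\perp)$. Let $\bar\gamma$ be the top eigenvalue of this covariance matrix, and let $\sqrt{\bar\gamma}N_0$ be the corresponding coordinate of $z$. Then $z'\Gamma z\le\bar\gamma\|z\|^2$ and $\|z\|^2\ge\bar\gamma N_0^2$. Hence $v^{*\prime}\Gamma v^*\le s/N_0^2$. With $N_0,\dots,N_p$ iid standard normal, it follows that

$$\iota_0\ge P\Big(\max_{j>s}|N_j|<\frac{|N_0|}{\sqrt s}\Big)=P\Big(\max_{j>s}|N_j|<\frac{|N_1+\dots+N_s|}s\Big).$$

The last event occurs if $N_1,\dots,N_s$ share a sign and are the $s$ largest of $N_1,\dots,N_p$ in absolute value. This has probability $2^{1-s}\binom ps^{-1}$. ■

**Proof of Theorem 2.3.** The maximum in (3) is attained at $\tau^*=(s-1)^2/(1+(s-1)^2)$. The upper bound follows from (5) and Proposition A.4(b).

If $s=1$, then $\iota_1=1$ by Cauchy–Schwarz. Now let $s\ge2$. Take $\kappa=L+2\log L$ and fix $\tau\in(\tau^*,1)$, so that

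$$\Delta=\frac1{\sqrt{1-\tau}}-\frac{s-1}{\sqrt\tau}>0 .$$

*Step 1: change of measure.* With $x$ and $Y$ as in (8), put $a=\|x\|^2$ and $H=x'(I-B_1)x$. Define a law $\tilde P$ for $X_{A^*}$ by

$$\frac{d\tilde P}{dP}=\frac{e^{\tau(H-\|Y\|_F^2)/2}}{\mathcal N},\qquad\mathcal N=\Big[\frac{D(1)}{D(1-\tau)D(\tau)^{s-1}}\Big]^{1/2}=e^{-\kappa f_s(\tau)+o(\kappa)} .$$

Under $\tilde P$ all entries of $x$ and $Y$ are independent centered Gaussians. In row $i$, the variance is $\gamma_i(1+\gamma_i)/(1+(1-\tau)\gamma_i)$ for $x$ and $\gamma_i/(1+\tau\gamma_i)$ for $Y$.

Stochastic orders in Steps 1 and 2 refer to $\tilde P$. Lemma A.1(a) gives the means of $H$ and $Y'Y$, and their variances are $O(\kappa)$. Therefore

$$H=\frac\kappa{\sqrt{1-\tau}}+o_p(\kappa),\qquad Y'Y=\frac\kappa{\sqrt\tau}I+o_p(\kappa),\qquad H-\|Y\|_F^2=\Delta\kappa+o_p(\kappa).$$

The variances of the entries of $x$ lie in $[\gamma_i,\gamma_i/(1-\tau)]$, so both $a/\kappa^2$ and $\kappa^2/a$ are $O_p(1)$. Given $x$, each entry of $Y'x$ has variance at most $a/\tau$. Hence $Y'x=O_p(\kappa)$.

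*Step 2: under $\tilde P$, the vector $v^*$ lies inside the ellipsoid.* Let $o_j'$ be the rows of $O$. They satisfy $\sum_jo_j=0$, $\sum_jo_jo_j'=I$ and $\|o_j\|^2=1-1/s$. For $j\in A^*$ we have $x_j=x/\sqrt s+Yo_j$. Expanding the square root gives

$$\|x_j\|=\sqrt{\frac as}+\frac{x'Yo_j}{\sqrt a}+\frac{(s-1)\kappa}{2\sqrt{s\tau a}}+o_p(1).$$

The third term is $O_p(1)$ and does not depend on $j$. Since $x_j'v^*=\|x_j\|$,

$$x'v^*=\frac1{\sqrt s}\sum_{j\in A^*}\|x_j\|=\sqrt a+O_p(1),\qquad Y'v^*=\sum_{j\in A^*}o_j\|x_j\|=\frac{Y'x}{\sqrt a}+o_p(1).$$

Write $v^*=(x'v^*/a)\,x+\omega$. Then $\omega$ lies in the column span of $\tilde Y=Y-xx'Y/a$. The last display gives $\tilde Y'\omega=Y'\omega=o_p(1)$. Since $\tilde Y'\tilde Y=Y'Y+O_p(1)$, we obtain $\|\omega\|^2=o_p(1/\kappa)$.

By Cauchy–Schwarz, $(x'v^*)^2\le\sum_{j\in A^*}\|x_j\|^2=a+\|Y\|_F^2$. Using also $H/a=O_p(1/\kappa)$, we find

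$$\|v^*\|^2\le1+\frac{\|Y\|_F^2}a+o_p(1/\kappa),\qquad v^{*\prime}(I-B_1)v^*=\frac Ha+o_p(1/\kappa).$$

Thus $1-v^{*\prime}B_1v^*\ge\Delta\kappa/a+o_p(1/\kappa)$. Consequently the event

$$\mathcal A=\big\{1-v^{*\prime}B_1v^*\ge\kappa^{-2},\ \ H-\|Y\|_F^2\le2\Delta\kappa\big\}$$

satisfies $\tilde P(\mathcal A)\to1$.

*Step 3: conclusion.* Undoing the change of measure gives

$$P(\mathcal A)\ge\mathcal Ne^{-\Delta\kappa}\tilde P(\mathcal A)=p^{-f_s(\tau)-\Delta+o(1)} .$$

Condition on $X_{A^*}$, and suppose that $\mathcal A$ occurs. By Lemmas A.2(a) and A.1(b), each inactive predictor has $|x_j'v^*|\ge\|x_j\|$ with probability at most $C\kappa^{3/2}e^{-\kappa}=o(1/p)$. Hence $\iota_1\ge(1-o(1))P(\mathcal A)$. As $\tau\downarrow\tau^*$, we have $\Delta\to0$ and $f_s(\tau)\to\alpha_s$. The lower bound follows from (5). ■

**Proof of Corollary 2.5.** For the demeaned data on the original scale, $X'X/n^2$ converges weakly to the Gram matrix of $p$ independent demeaned Brownian motions. This limit is almost surely positive definite. Also $X'u=O_p(n)$.

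A solution with support $A^*$ and any signs $\varsigma$ satisfies

$$\hat\beta_{A^*}-\beta^*_{A^*}=(X_{A^*}'X_{A^*})^{-1}\big(X_{A^*}'u-\tfrac{\lambda_n}2(\varsigma_j\hat w_j)_{j\in A^*}\big)=o_p(n^{-\bar\delta}).$$

With probability tending to one, this expression has signs consistent with $\varsigma$ exactly when $\varsigma=\operatorname{sgn}\beta^*_{A^*}$. The limit law of the Gram matrix is invariant under sign changes, so we may take these signs positive.

Since $x_j'u^\perp/(\lambda_n\hat w_j)=o_p(1)$, the remaining KKT conditions read

$$\max_{j\notin A^*}|x_j'v^*|/w_j+o_p(1)\le1 .$$

The maximum is a continuous function of $X'X/n^2$. Its limit has no atom at one. Indeed, given the active paths, each equality places a Gaussian path in the zero set of a nonzero quadratic polynomial.

The selection probability therefore converges to $\lim_{n\to\infty}\iota_b$, computed in the Gaussian model. The preceding proofs bound $\iota_b$ above and below along every sequence with $n\ge L^4$, and hence uniformly in such $n$. The bounds pass to the limit. ■

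### A.2 Proofs in Section 3

**Proof of Theorem 3.1.** Let $R\le L^2$. If $M\le R$, then $\mathcal E_b(T)$ occurs for some $T\supseteq A^*$ of size $r\le R$. There are at most $p^{r-s}$ such sets of size $r$. The remainder terms in Proposition A.4 sum to at most $L^2e^{L^3-cL^4}=o(1)$.

For (a), Proposition A.4(a) gives

$$P(M^{lasso}\le R)\le RL^{CR}p^{-s}+o(1).$$

This tends to zero for $R=L/(2C\log L)$.

For (b), keep only the first $s$ rows of $X_{A^*}$. This shows that $\lambda_{\min}(X_{A^*}'X_{A^*})\ge\gamma_s\lambda_{\min}(G'G)$, where $G$ is an $s\times s$ standard Gaussian matrix. Since $\gamma_s\ge cL^2/s^2$, there is $\eta>0$ such that this eigenvalue is at least $\eta L^2$ with probability at least $1-\varepsilon$. By Proposition A.4(c),

$$P(M^{slasso}\le R)\le\varepsilon+RL^{CR}\,p\,e^{-\eta L^2/4}+o(1).$$

The middle term tends to zero for $R=\eta L^2/(8C\log L)$. ■

**Proof of Theorem 3.2.** We use the original scale, so $x_j\sim N(0,\Sigma)$ and $u\sim N(0,\sigma^2I_{n-1})$. Write the objective as $\frac12\|y-X\beta\|^2+\sum_j\lambda_j|\beta_j|$.

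In part (a), $\lambda_j=c_\lambda n/2$, and we set $K_0=L$. In part (b), $\lambda_j=c_\lambda\|x_j\|/2$, and we set $K_0=L^2$. Let $K=\lceil C_0K_0\rceil$, and let $P_K$ be the projection on the first $K$ coordinates.

Fix $\varepsilon>0$. The constants $c$ and $C$ may depend on $\varepsilon,s,\sigma,c_\lambda$, but not on $C_0$, which is chosen large.

*Step 1: the design.* With probability at least $1-\varepsilon$, the following three statements hold.

(i) $\min_j\lambda_j\ge cn\sqrt{L/K_0}$, and $cn\le\lambda_j\le Cn$ for $j\in A^*$.

(ii) $\max_j\|(I-P_K)x_j\|^2\le3n^2/K$.

(iii) For every sign vector $\varsigma$ there is a vector $v$ with $\|v\|\le C\sqrt K$, such that $x_j'v=\varsigma_j\lambda_j$ on $A^*$ and $|x_j'v|\le\lambda_j/6$ off $A^*$.

Statement (i) is trivial in part (a). In part (b), let $N=\lceil20L\rceil$. Then $\|x_j\|^2\ge n^2\chi^2_N/(\pi N)^2$, and $P(\chi_N^2\le N/2)\le e^{-N/16}=o(1/p)$. For fixed $j$, both $\|x_j\|/n$ and its reciprocal are tight.

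Statement (ii) follows from $E\exp\{K^2\|(I-P_K)x_j\|^2/n^2\}\le e^{K/2}$ and a union bound.

For (iii), let $G$ consist of the first $K$ rows of $\Sigma^{-1/2}X_{A^*}$, and put $d=(\varsigma_j\lambda_j)_{j\in A^*}$. Define $\Sigma^{1/2}v$ to be $G(G'G)^{-1}d$, padded with zeros. Then $X_{A^*}'v=d$. With probability tending to one $G'G\succeq(K/2)I$, so that under (i)

$$v'\Sigma v\le Cn^2/K,\qquad\|v\|^2\le\ell_K\,v'\Sigma v\le CK .$$

The inactive predictors are independent of $v$. Thus, with probability tending to one,

$$\max_{j\notin A^*}|x_j'v|\le2\sqrt{L\,v'\Sigma v}\le Cn\sqrt{L/K}.$$

For large $C_0$ this is at most $\min_j\lambda_j/6$.

*Step 2: the estimation error.* Condition on a design satisfying (i)–(iii). Put

$$h=\hat\beta-\beta^*,\qquad m_1=\sum_{j\in A^*}\lambda_j|h_j|,\qquad m_2=\sum_{j\notin A^*}\lambda_j|h_j| .$$

Multiply the KKT conditions by $h$, and apply (iii) with the signs of $h_{A^*}$. This gives

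$$\|Xh\|^2+m_2-m_1\le u'Xh,\qquad m_1\le m_2/6+C\sqrt K\|Xh\|.\tag{9}$$

Let $\mathcal G$ be the event that $|x_j'(I-P_K)u|\le\lambda_j/2$ for all $j$. By (i) and (ii),

$$P(\mathcal G^c\mid X)\le2pe^{-cC_0L}\le p^{-4}.$$

On $\mathcal G$ we have $u'Xh\le\|P_Ku\|\|Xh\|+(m_1+m_2)/2$. Together with (9), this yields

$$\|Xh\|^2+m_2/4\le U\|Xh\|,\qquad U=\|P_Ku\|+C\sqrt K .$$

Hence $\|Xh\|^2$, $m_1$, $m_2$ and $u'Xh$ are all at most $CU^2$ on $\mathcal G$, and $EU^2\le CK$. By (i), $\max_{j\in A^*}|h_j|=O_p(K/n)$. The condition on $\min_{j\in A^*}|\beta_j^*|$ then gives $\hat A\supseteq A^*$ with conditional probability tending to one.

*Step 3: the model size.* For a fixed design and Gaussian errors, Theorem 2 of Tibshirani and Taylor (2012) states that $E[u'X\hat\beta]=\sigma^2E[\operatorname{rank}X_{\hat A}]$. It applies here after rescaling the columns by the weights. The selected columns are linearly independent, so

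$$\sigma^2E\big[\,|\hat A|\ \big|\ X\big]=E[u'Xh\mid X].$$

The contribution of $\mathcal G$ to the right side is at most $CK$.

To handle $\mathcal G^c$, let $P_X$ be the projection on the column span of $X$, which has dimension at most $p$. The inequalities (9) always give $\|Xh\|\le\|P_Xu\|+C\sqrt K$, and hence $u'Xh\le C(\|P_Xu\|^2+K)$. By Cauchy–Schwarz, the contribution of $\mathcal G^c$ is at most $C(p+K)p^{-2}=o(1)$.

Thus $E[\,|\hat A|\mid X]\le CK$. Since $\varepsilon$ was arbitrary, Markov's inequality completes the proof. ■

**Proof of Corollary 3.4.** Absorb the true contribution of $Z$ into $u$, and condition on $(Z,u)$. Suppose that a solution selects the walks $T\supseteq A^*$ and a subset $Z_J$ of the new predictors. Its residual lies in $\operatorname{span}(X_T,Z_J,u)$.

Once $J$ and all signs are fixed, the KKT equalities prescribe the inner products of $v$ with $X_T$ and $Z_J$. So $v$ again lies on a line that does not depend on the walks outside $T$. Step 1 of Proposition A.4 holds with an additional factor $3^q$. Steps 2 to 4 hold with $V=\operatorname{span}(Y,Z,u)$, whose dimension is at most $r+q$.

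Proposition A.4 therefore remains valid with constants depending on $q$, and the stated bounds follow from it as before. ■
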